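\documentclass[twoside,letterpaper,11pt,leqno]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cE{\mathcal{E}^h}
\newcommand\tcE{\tilde{\mathcal{E}}^h}
\newcommand\cF{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\cU{\mathcal{U}^h}
\newcommand\fA{\mathfrak{A}}
\newcommand\hB{\hat{B}}
\newcommand\oM{\overline{M}}
\newcommand\Badd{B_{\mathrm{add}}}
\newcommand\Bmult{B_{\mathrm{mult}}}
\newcommand\Bsc{\cB_{\mathrm{sc}}}
\newcommand\norm[1]{\lVert #1 \rVert}
\DeclareMathOperator{\diag}{diag}

\title[Spectral Equivalence of Mortar-based Preconditioners]{A Short Proof of Spectral Equivalence for Mortar-based Auxiliary Space Preconditioners, with a Corrected Constant}
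\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of the spectral equivalence theorem for the mortar-based preconditioners of Kalchev and Vassilevski, in their setting: a scalar elliptic problem, uncoarsened subdomain spaces, and an interface space with an approximation property. One nodal estimate, a dual norm formula, and two matrix identities cover the fictitious space, additive, multiplicative, and condensed variants. The bound contains a local trace constant that the original proof takes to be one. This constant is bounded for shape regular affine meshes, fixed degree, and subdomains with boundedly many elements and bounded coefficient contrast. It cannot be dropped: an example that meets all the original assumptions has a condition number growing at least like $H/h$. A converse estimate shows that, under those assumptions, the present argument yields uniform equivalence whenever the fictitious space preconditioner has that property.

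\smallskip
\noindent \textsc{Key words.} auxiliary space, fictitious space, mortar method, static condensation, spectral equivalence, BDDC

\smallskip
\noindent \textsc{Mathematics subject classification.} 65F08, 65N22, 65N30, 65N55
\end{abstract}

\maketitle

\section{Introduction}

A \emph{mortar} method joins finite element spaces on neighboring subdomains by requiring selected moments of the jumps to vanish. Kalchev and Vassilevski \cite{KV} turn this into a preconditioner for a conforming stiffness matrix $A$: a mortar problem is solved on \emph{agglomerates} of fine elements, and the solution is averaged at shared nodes. Their main theorem says that this preconditioner is spectrally equivalent to $A$ if the spaces inside the agglomerates are not coarsened and the interface space has an approximation property. It is stated for the preconditioner alone \cite[Theorem 5.6]{KV}, with smoothing \cite[Corollary 5.7]{KV}, and with an inexact solver after static condensation \cite[Theorem 6.2]{KV}. The proof first studies the inverses of the saddle-point matrices, using a formula from \cite{BGL}. It then bounds the averaging operator, refers to \cite{KVIP} for three further steps, and finally compares two block inverses.

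The main contribution of this paper is a shorter proof of all three statements that relies on no outside result. The averaging error is estimated one node at a time, without block splittings of the transfer operators. That estimate also shows that the mortar energy is a norm, so no saddle-point theory is needed for the first two statements. The spectral bounds are read off from a dual norm formula, and smoothing is handled by one identity. Static condensation becomes a special case of the first statement, because an inexact Schur complement only changes the bilinear form on the constrained space.

One correction is unavoidable. The last inequality in the proof of \cite[Lemma 5.4]{KV} can fail when agglomerates have interior nodes. Read as uniform in both the mesh size $h$ and the agglomerate size $H$, as the constant in its proof asserts, \emph{the theorem of \cite{KV} is false}. Under the assumptions and with the constants $\varkappa,\Lambda,K$ of \cite{KV}, the condition number for exact solves is shown here to be at most
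\[
2\bigl(1+2(\varkappa-1)\Lambda\theta K\bigr),
\quad\text{in place of}\quad
2\bigl(1+2\varkappa^2\Lambda K\bigr),
\]
where $\theta$ is the local trace constant in \eqref{eq:theta}. Nothing true is lost. The original constant is recovered whenever the inequality in question is valid (Remark~\ref{rem:step}). Moreover, the quantity that enters the proof is bounded for every family of problems for which the conclusion of \cite[Theorem 5.6]{KV} holds (Proposition~\ref{prop:converse}).

The ingredients have precedents. Following a chain of interfaces around a node is the idea of \cite{KV,KVIP}, and the use of the approximation property is taken from \cite{KV}. The passage from a bound on averaging to spectral bounds is the fictitious space lemma \cite{Nep,Xu}; see \cite{PX} for a sharp form and \cite[Lemma 4.1]{MS} for its version in balancing domain decomposition by constraints (BDDC). The smoother identity is standard \cite{Vas}. Inexact coarse solvers for BDDC are analyzed in, e.g., \cite{BHM,KLRW}, and regarding an approximate Schur complement as exact for a perturbed matrix is a known device; see, e.g., \cite{BMPP}. Finally, the method has the form of the ``lumped'' BDDC preconditioner of Li and Widlund \cite{LW}, whose standard bounds contain a factor $H/h$ (see also \cite{BHM}). This suggested the counterexample.

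Sections~\ref{sec:basics} and~\ref{sec:prec} fix the setting and the preconditioners. The whole proof is in Section~\ref{sec:analysis} (Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth}) and Section~\ref{sec:sc} (Theorem~\ref{thm:sc}). Section~\ref{sec:size}, which the proof does not use, contains the converse, a bound on $\theta$, and the counterexample. Section~\ref{sec:concl} concludes.

\section{Basics}
\label{sec:basics}

This section recalls the fine-scale setting of \cite{KV}. For symmetric matrices, $W\le Z$ means that $Z-W$ is positive semidefinite, SPD stands for symmetric positive definite, and $\norm{x}_W^2=x^TWx$.

\subsection{Model problem and agglomeration}

Consider $-\operatorname{div}(\kappa\nabla u)=f$ in a Lipschitz domain $\Omega\subset\mathbb{R}^d$, with $u=0$ on $\partial\Omega$ and $0<\kappa\in L^\infty(\Omega)$. Let $\cU\subset H^1_0(\Omega)$ be a nodal space of continuous piecewise polynomials on a triangulation of $\Omega$, and let $A$ be its SPD stiffness matrix. The \emph{dofs} (degrees of freedom) are the nodes not on $\partial\Omega$, and functions are identified with their vectors of values at the dofs.

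The elements are partitioned into face-connected agglomerates $T$. The element faces that separate agglomerates are grouped into \emph{interfaces} $F$, each lying between two agglomerates $T_+$ and $T_-$. Write $l\in T$ or $l\in F$ if the dof $l$ lies in the closure of $T$ or $F$. Let $\varkappa$ be the largest number of agglomerates that share a dof.

A small ball around a dof $l$ stays connected when the mesh skeleton of dimension $d-2$ is removed. Hence, the elements containing $l$ are linked through faces containing $l$. Taking a shortest chain of agglomerates gives the following fact:
\begin{equation}\label{eq:chain}
\parbox{0.8\textwidth}{any two agglomerates containing $l$ are linked by a chain of at most $\varkappa-1$ distinct interfaces containing $l$.}
\end{equation}

The matrix $A$ is assembled from positive semidefinite local matrices $A_T$, whose null vectors are constant. The diagonal entries $d_l$ of $A$ and $d_{T,l}$ of $A_T$ thus satisfy $d_l=\sum_{T\ni l}d_{T,l}$. Let $A_{T,rr}$ be the block of $A_T$ for the dofs on the interfaces of $T$; the other dofs of $T$ are called \emph{interior}. Fix $\Lambda$ such that
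\begin{equation}\label{eq:Lambda}
A_{T,rr}\le\Lambda\diag(A_{T,rr})\quad\text{for all } T.
\end{equation}
The constant $\Lambda$ of \cite{KV} qualifies. So does the largest number of nodes in an element, by the Cauchy--Schwarz inequality on each element.

\subsection{Nonconforming spaces}

The space $\cE$ consists of all families $v=(v_T)$, where $v_T$ is a vector on the dofs of $T$. It carries the energy
\[
a(w,v)=v^T\cA_{ee}w=\sum_T v_T^TA_Tw_T,\qquad \norm{v}^2=a(v,v).
\]
The space $\cU$ is viewed as the subspace of single-valued families, on which $\norm{u}^2=u^TAu$. The projection $\Pi\colon\cE\to\cU$ assigns to each dof $l$ the arithmetic mean of the values $v_T(l)$, $T\ni l$.

On each interface $F$, a space $\cF_F$ of vectors on the dofs of $F$ is given, and it contains the constants. Let $D_F=\diag(d_l)_{l\in F}$, and let $Q_F$ be the $D_F$-orthogonal projection onto $\cF_F$. The jump of $v$ is $[v]_F=v_{T_+}|_F-v_{T_-}|_F$, and the \emph{constrained space} is
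\[
\tcE=\{v\in\cE;\ Q_F[v]_F=0\text{ for all }F\}\supset\cU.
\]

\subsection{Approximation property}

The assumption \cite[(5.10)]{KV} is in force throughout. It provides symmetric matrices $A_{T,F}$ on the dofs of $F\subset\partial T$ and a constant $K>0$ such that
\begin{equation}\label{eq:approx}
A_{T,rr}=\sum_{F\subset\partial T}A_{T,F},\qquad
\norm{(I-Q_F)x}_{D_F}^2\le K\norm{x}_{A_{T,F}}^2\quad\text{for all }x,
\end{equation}
where the sum denotes assembly. Define $\theta$ as the smallest constant for which
\begin{equation}\label{eq:theta}
\sum_{F\subset\partial T}\ \min_{q\in\cF_F}\norm{v_T|_F-q}_{A_{T,F}}^2\le\theta\, v_T^TA_Tv_T\quad\text{for all $T$ and $v_T$}.
\end{equation}
This is no additional assumption. The left side is a nonnegative quadratic form that vanishes on the constants, and therefore on the null space of $A_T$, so $\theta$ is finite. Finally, set
\[
J(v)=\sum_F\norm{[v]_F}_{D_F}^2,
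\]
and let $\eta$ be the smallest constant such that $J(v)\le\eta\norm{v}^2$ on $\tcE$.

\section{Auxiliary space preconditioners}
\label{sec:prec}

The preconditioners are defined next. Let $b$ be a symmetric bilinear form on $\tcE$ such that
\begin{equation}\label{eq:b}
\alpha^{-1}\norm{v}^2\le b(v,v)\le\beta\norm{v}^2\quad\text{for all }v\in\tcE,
\end{equation}
where $\alpha,\beta\ge1$, which can always be arranged by enlarging them. The choice $b=a$ is the exact mortar solve. The \emph{fictitious space preconditioner} is
\begin{equation}\label{eq:hB}
\hB^{-1}f=\Pi w,\quad\text{where }w\in\tcE\text{ and } b(w,v)=f^T\Pi v\ \text{ for all }v\in\tcE.
\end{equation}
For $b(w,v)=v^T\cB_{ee}w$, this is the operator $\Pi\cB_{ee}^{-1}\Pi^T$ of \cite[Theorem 5.6]{KV}, with the inverse taken on the constrained space as in \cite[(5.4)]{KV}.

A \emph{smoother} is any matrix $M$ for which $M+M^T-A$ is SPD. Put $E=I-M^{-T}A$ and $\oM^{-1}=M^{-T}(M+M^T-A)M^{-1}$, which is SPD. The \emph{additive} and \emph{multiplicative} preconditioners are
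\begin{equation}\label{eq:B}
\Badd^{-1}=\oM^{-1}+\hB^{-1},\qquad \Bmult^{-1}=\oM^{-1}+E\hB^{-1}E^T.
\end{equation}

\section{Analysis}
\label{sec:analysis}

The only estimate needed bounds the averaging error by the jumps, and the jumps by the energy.

\begin{lemma}\label{lem:avg}
Under \eqref{eq:approx}, every $v\in\tcE$ satisfies
\[
\norm{v-\Pi v}^2\le(\varkappa-1)\Lambda\,J(v),\qquad J(v)\le2\theta K\norm{v}^2.
\]
In particular, $\eta\le2\theta K$, and $\norm{\cdot}$ is a norm on $\tcE$.
\end{lemma}

\begin{proof}
Let $e=v-\Pi v$, which vanishes at interior dofs. The value $e_T(l)$ is the mean of the differences $v_T(l)-v_{T'}(l)$ over $T'\ni l$. By \eqref{eq:chain}, each difference is a signed sum of jumps $[v]_F(l)$ across at most $\varkappa-1$ distinct interfaces. Hence $e_T(l)^2\le(\varkappa-1)\sum_{F\ni l}[v]_F(l)^2$. With \eqref{eq:Lambda} and $\sum_{T\ni l}d_{T,l}=d_l$, this gives
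\[
\norm{e}^2\le\Lambda\sum_l\sum_{T\ni l}d_{T,l}\,e_T(l)^2\le(\varkappa-1)\Lambda\,J(v).
\]
Next, $[v]_F=(I-Q_F)[v]_F$, and $I-Q_F$ annihilates $\cF_F$. Thus, by \eqref{eq:approx},
\begin{equation}\label{eq:jump}
J(v)\le2\sum_T\sum_{F\subset\partial T}\norm{(I-Q_F)v_T|_F}_{D_F}^2
\le2K\sum_T\sum_{F\subset\partial T}\min_{q\in\cF_F}\norm{v_T|_F-q}_{A_{T,F}}^2,
\end{equation}
which is at most $2\theta K\norm{v}^2$. If $\norm{v}=0$, then all jumps vanish, so $v\in\cU$ by \eqref{eq:chain}, and $v=0$ because $A$ is SPD.
\end{proof}

Consequently, \eqref{eq:hB} has a unique solution, and $\hB^{-1}$ is symmetric.

\begin{theorem}[spectral equivalence]\label{thm:main}
Assume \eqref{eq:approx} and \eqref{eq:b}. Then
\[
\beta^{-1}A^{-1}\le\hB^{-1}\le\alpha\omega A^{-1},
\]
where
\[
\omega=\bigl(1+\sqrt{(\varkappa-1)\Lambda\eta}\,\bigr)^2\le2\bigl(1+2(\varkappa-1)\Lambda\theta K\bigr).
\]
\end{theorem}

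\begin{proof}
Lemma~\ref{lem:avg} gives the bound on $\omega$ and, with the triangle inequality, $\norm{\Pi v}^2\le\omega\norm{v}^2$ on $\tcE$. In \eqref{eq:hB}, $f^T\hB^{-1}f=b(w,w)$ and $f^T\Pi v=b(w,v)$. Therefore, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
f^T\hB^{-1}f=\max_{0\ne v\in\tcE}\frac{(f^T\Pi v)^2}{b(v,v)},
\quad\text{and likewise}\quad
f^TA^{-1}f=\max_{0\ne u\in\cU}\frac{(f^Tu)^2}{\norm{u}^2}.
\end{equation}
Restricting the first maximum to $v\in\cU$, where $\Pi v=v$, proves the lower bound. The upper bound follows from
\[
(f^T\Pi v)^2\le(f^TA^{-1}f)\norm{\Pi v}^2\le\alpha\omega\,(f^TA^{-1}f)\,b(v,v).\qedhere
\]
\end{proof}

\begin{corollary}[spectral equivalence]\label{cor:smooth}
Assume \eqref{eq:approx} and \eqref{eq:b}, and let $M+M^T-A$ be SPD. Then
\[
\beta^{-1}A^{-1}\le\Badd^{-1}\le(1+\alpha\omega)A^{-1},\qquad
\beta^{-1}A^{-1}\le\Bmult^{-1}\le\alpha\omega A^{-1}.
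\]
\end{corollary}

\begin{proof}
Expanding the products shows that
\begin{equation}\label{eq:smooth}
\oM^{-1}+EA^{-1}E^T=A^{-1}.
\end{equation}
Thus $0\le\oM^{-1}\le A^{-1}$, which settles the additive case. In the multiplicative case, insert the bounds on $\hB^{-1}$ into \eqref{eq:B}, and use $\beta^{-1}\le1\le\alpha\omega$ and \eqref{eq:smooth}.
\end{proof}

For symmetric $M$, \cite{KV} also allows $M^{-1}$ in place of $\oM^{-1}$ in $\Badd^{-1}$. Then $0\le M^{-1}\le2A^{-1}$, so the upper constant becomes $2+\alpha\omega$.

\begin{remark}\label{rem:step}
The proof of \cite[Lemma 5.4]{KV} ends with the inequality
\begin{equation}\label{eq:step}
\sum_T\sum_{F\subset\partial T}\norm{v_T|_F}_{A_{T,F}}^2\le\norm{v}^2,\quad v\in\tcE.
\end{equation}
The left side is the energy of $v$ after its interior values are set to zero. So \eqref{eq:step} holds if there are no interior dofs, but in general this operation can raise the energy, as it does for a nonzero constant on an agglomerate that has interior dofs and does not touch $\partial\Omega$. Whenever \eqref{eq:step} holds, \eqref{eq:jump} with $q=0$ gives $\eta\le2K$. Then $\omega\le2(1+2\varkappa^2\Lambda K)$, the constant of \cite{KV}. By the first inequality in \eqref{eq:jump}, the same is true if the approximation property is instead assumed in the form
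\[
\sum_{F\subset\partial T}\norm{(I-Q_F)v_T|_F}_{D_F}^2\le K\,v_T^TA_Tv_T\quad\text{for all $T$ and $v_T$}.
\]
\end{remark}

\section{Static condensation}
\label{sec:sc}

The condensed preconditioner is now identified as an instance of \eqref{eq:hB}. Let the columns of $\cP_F$ be a basis of $\cF_F$. For $v\in\cE$ and coefficient vectors $\rho=(\rho_F)$, define, for each pair $F\subset\partial T$,
\[
(Cv)_{T,F}=\cP_F^TD_F\,v_T|_F,\qquad (X\rho)_{T,F}=\cP_F^TD_F\cP_F\,\rho_F.
\]
The equation $Cv=X\rho$ says that $Q_F(v_T|_F)=\cP_F\rho_F$ on both sides of every interface. It has a solution $\rho$ exactly when $v\in\tcE$. That solution is unique and is denoted by $Gv$. As in \cite[Lemma 3.1]{KV}, the problem is assumed not to be over-constrained, i.e., $C$ has full row rank. Set
\[
\fA=\begin{bmatrix}\cA_{ee}&C^T\\C&O\end{bmatrix},\qquad Y=[O,\,-X^T],\qquad\Sigma=-Y\fA^{-1}Y^T.
\]

\begin{lemma}\label{lem:schur}
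Assume \eqref{eq:approx}, and let $C$ have full row rank. Then $\fA$ is invertible, $\Sigma$ is SPD, and $\norm{Gv}_\Sigma\le\norm{v}$ for all $v\in\tcE$.
\end{lemma}

\begin{proof}
Suppose that $\cA_{ee}z+C^T\nu=0$ and $Cz=X\rho$. Then $z\in\tcE$ and $Gz=\rho$. Every $v\in\tcE$ with $Gv=\rho$, including $z$, satisfies
\[
a(z,v)=-\nu^TCv=-\nu^TX\rho.
\]
For $\rho=0$, this gives $z=0$ and then $\nu=0$, so $\fA$ is invertible. For general $\rho$, the pair $(z,\nu)$ therefore exists, and $\Sigma\rho=-X^T\nu$. Hence $\rho^T\Sigma\rho=\norm{z}^2=a(z,v)$. This is positive if $\rho\ne0$, and it implies $\norm{z}\le\norm{v}$.
\end{proof}

For an SPD matrix $S$, the preconditioner \cite[(6.1)]{KV} is the inverse of
\begin{equation}\label{eq:Bsc}
\Bsc=\begin{bmatrix}\fA&O\\Y&S\end{bmatrix}\begin{bmatrix}I&\fA^{-1}Y^T\\O&I\end{bmatrix}
=\begin{bmatrix}\cA_{ee}&C^T&O\\C&O&-X\\O&-X^T&S-\Sigma\end{bmatrix}.
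\end{equation}
For $S=\Sigma$, this is the mortar matrix of \cite{KV}. Let $\Pi_h=[\Pi,O,O]$.

\begin{theorem}[spectral equivalence]\label{thm:sc}
Assume \eqref{eq:approx}, let $C$ have full row rank, and let $\alpha^{-1}\Sigma\le S\le\beta\Sigma$ with $\alpha,\beta\ge1$. Then the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:smooth} hold with $\hB^{-1}=\Pi_h\Bsc^{-1}\Pi_h^T$.
\end{theorem}

\begin{proof}
Let $(w,\mu,\rho)$ solve the system with matrix \eqref{eq:Bsc} and right-hand side $(\Pi^Tf,0,0)$. The second row gives $w\in\tcE$ and $\rho=Gw$. The third gives $X^T\mu=(S-\Sigma)Gw$. Testing the first row with $v\in\tcE$, for which $Cv=XGv$, yields \eqref{eq:hB} with
\[
b(w,v)=a(w,v)+(Gv)^T(S-\Sigma)Gw.
\]
Since $-(1-\alpha^{-1})\Sigma\le S-\Sigma\le(\beta-1)\Sigma$, Lemma~\ref{lem:schur} shows that $b$ satisfies \eqref{eq:b}.
\end{proof}

\section{Dependence on the agglomerates}
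\label{sec:size}

The proof is complete. This section shows that the correction to the constant is necessary and that it sacrifices no valid case of \cite[Theorem 5.6]{KV}.

\subsection{A converse}

The assumption \eqref{eq:approx} allows the argument to be reversed.

\begin{proposition}\label{prop:converse}
Assume \eqref{eq:approx} and \eqref{eq:b}. If $\hB^{-1}\le\lambda A^{-1}$, then
\begin{equation}\label{eq:Pi}
\norm{\Pi v}^2\le\beta\lambda\norm{v}^2\quad\text{for all }v\in\tcE,
\end{equation}
and $\eta\le2K(1+\sqrt{\beta\lambda})^2$.
\end{proposition}

\begin{proof}
Taking $f=A\Pi v$ in \eqref{eq:dual} gives $\norm{\Pi v}^4\le\lambda\norm{\Pi v}^2\,b(v,v)$, which implies \eqref{eq:Pi}. The vector $e=v-\Pi v\in\tcE$ has the same jumps as $v$. It vanishes at interior dofs, so it satisfies \eqref{eq:step} with equality. Now \eqref{eq:jump}, applied to $e$ with $q=0$, gives
\[
J(v)=J(e)\le2K\norm{e}^2\le2K(1+\sqrt{\beta\lambda})^2\norm{v}^2.\qedhere
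\]
\end{proof}

Consider any family of discretizations with fixed $\varkappa,\Lambda,K,\alpha,\beta$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:converse}, \emph{$\hB$ is uniformly spectrally equivalent to $A$ if and only if $\eta$ is bounded.} The same holds for $\Badd$ with any smoother, since $\hB^{-1}\le\Badd^{-1}$. It also holds for $\Bmult$ with the admissible smoother $M=2A$, for which $\Bmult^{-1}=\frac34A^{-1}+\frac14\hB^{-1}$. Thus, no weaker condition suffices for the statements of \cite{KV} that allow an arbitrary smoother.

\subsection{Agglomerates of bounded size}

The next result gives mesh independence when the agglomerates are refined together with the mesh, as in the refinement experiments of \cite{KV}.

\begin{proposition}\label{prop:bounded}
Assume \eqref{eq:approx}, and let the mesh be shape regular with affine-equivalent elements. Suppose that each $T$ has at most $N$ elements and that $\sup_T\kappa\le\chi\inf_T\kappa$. Then $\theta\le c\chi$, where $c$ depends only on $N$, $d$, the polynomial degree, and the shape regularity.
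\end{proposition}

\begin{proof}
Below, $\lesssim$ hides constants of the same kind as $c$. The elements of $T$ have diameters comparable to a single number $h_T$. By scaling to the reference element, the squared oscillation of $v_T$ on an element $\tau$ is $\lesssim h_T^{2-d}\int_\tau|\nabla v_T|^2$. Let $m$ be any value of $v_T$. Passing through at most $N$ elements gives
\[
|v_T(l)-m|^2\lesssim h_T^{2-d}\int_T|\nabla v_T|^2\quad\text{for all }l\in T.
\]
The matrix $A_{T,rr}$ has order $\lesssim1$ and entries of size $\lesssim h_T^{d-2}\sup_T\kappa$. Choose $q$ in \eqref{eq:theta} to be the constant $m$ on every interface. By the assembly property in \eqref{eq:approx}, the left side of \eqref{eq:theta} is then
\[
\lesssim\sup\nolimits_T\kappa\int_T|\nabla v_T|^2\le\chi\,v_T^TA_Tv_T.\qedhere
\]
\end{proof}

\subsection{A counterexample}

Let $\Omega=(-1,1)\times(0,1)$ and $\kappa=1$. Use linear elements on the uniform grid of size $h=1/n$, $n\ge3$, with the squares cut by parallel diagonals. The agglomerates $T_-$ and $T_+$ are the left and right unit squares, so $H/h=n$. On the single interface $F$, let $\cF_F$ consist of the constants. This is a proper subspace of the traces, and $C$ has full row rank.

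\begin{proposition}\label{prop:example}
In this example, $\varkappa=2$, and \eqref{eq:Lambda} and \eqref{eq:approx} hold with $\Lambda=3$ and $K=4$ for all $n$. Nevertheless, for $b=a$, the matrix $\hB^{-1}A$ has the eigenvalue $1$ and an eigenvalue of at least $n/328$.
\end{proposition}

\begin{proof}
The energy on a grid square is half the sum of the squared differences along its four sides. Hence $D_F=4I$. Also $A_{T_\pm,F}=A_{T_\pm,rr}\ge I$, because of the horizontal edges that leave $F$. This proves \eqref{eq:approx} with $K=4$, and $\Lambda=3$ is the number of nodes in an element.

Let $v$ vanish on $T_-$ and interpolate $(1-x)\sin2\pi y$ on $T_+$. Its jumps sum to zero, so $v\in\tcE$. Each of the $n^2$ grid squares in $T_+$ contributes at most $(1+4\pi^2)h^2$ to the energy, so $\norm{v}^2\le41$. On the other hand, $\Pi v$ equals $\frac12\sin2\pi y$ at the nodes of $F$ and vanishes at their left neighbors. Thus
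\[
\norm{\Pi v}^2\ge\frac14\sum_{j=1}^{n-1}\sin^2\frac{2\pi j}{n}=\frac n8.
\]
By \eqref{eq:Pi} with $\beta=1$, the largest eigenvalue of $\hB^{-1}A$ is at least $n/328$.

Finally, let $u$ be the basis function of a dof on the line $x=2h$. For every $v\in\tcE$, the difference $v-\Pi v$ is supported in $|x|\le h$, so $a(u,v)=a(u,\Pi v)=(Au)^T\Pi v$. By \eqref{eq:hB}, $\hB^{-1}Au=u$.
\end{proof}

This contradicts the uniform form of \cite[Theorem 5.6]{KV}. By the discussion after Proposition~\ref{prop:converse}, it also contradicts the uniform forms of \cite[Corollary 5.7]{KV} and, with $S=\Sigma$, of \cite[Theorem 6.2]{KV}.

\section{Conclusions}
\label{sec:concl}

Under the assumptions of \cite{KV}, the spectral bounds for all variants of the fine-scale mortar-based preconditioner follow from one nodal estimate, the formula \eqref{eq:dual}, and the identities \eqref{eq:smooth} and \eqref{eq:Bsc}. Uniformity is governed by the jump constant $\eta\le2\theta K$, and the approximation property \eqref{eq:approx} alone does not bound it. For large agglomerates, the last condition in Remark~\ref{rem:step} is a local criterion for choosing interface spaces that does give a uniform bound.

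\begin{thebibliography}{99}

\bibitem{BGL}
M.~Benzi, G.~H. Golub, and J.~Liesen, \emph{Numerical solution of saddle point problems}, Acta Numer. 14 (2005), 1--137.

\bibitem{BMPP}
L.~Bergamaschi, A.~Mart\'inez, J.~W. Pearson, and A.~Potschka, \emph{Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices}, arXiv:2506.02816.

\bibitem{BHM}
J.~Brown, Y.~He, and S.~MacLachlan, \emph{Local Fourier analysis of balancing domain decomposition by constraints algorithms}, SIAM J. Sci. Comput. 41 (2019); arXiv:2108.01841.

\bibitem{KVIP}
D.~Z. Kalchev and P.~S. Vassilevski, \emph{Auxiliary space preconditioning of finite element equations using a nonconforming interior penalty reformulation and static condensation}, arXiv:1910.06986.

\bibitem{KV}
D.~Z. Kalchev and P.~S. Vassilevski, \emph{A condensed constrained nonconforming mortar-based approach for preconditioning finite element discretization problems}, arXiv:1912.05441. All statement and equation numbers refer to the arXiv text.

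\bibitem{KLRW}
A.~Klawonn, M.~Lanser, O.~Rheinbach, and J.~Weber, \emph{Preconditioning the coarse problem of BDDC methods -- three-level, algebraic multigrid, and vertex-based preconditioners}, Electron. Trans. Numer. Anal. 51 (2019), 432--450.

\bibitem{LW}
J.~Li and O.~B. Widlund, \emph{On the use of inexact subdomain solvers for BDDC algorithms}, Comput. Methods Appl. Mech. Engrg. 196 (2007), 1415--1428.

\bibitem{MS}
J.~Mandel and B.~Soused\'ik, \emph{BDDC and FETI-DP under minimalist assumptions}, Computing 81 (2007), 269--280; arXiv:0708.4031.

\bibitem{Nep}
S.~V. Nepomnyaschikh, \emph{Decomposition and fictitious domains methods for elliptic boundary value problems}, in Fifth International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, Philadelphia, 1992, 62--72.

\bibitem{PX}
J.~Park and J.~Xu, \emph{Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems}, arXiv:2509.07179.

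\bibitem{Vas}
P.~S. Vassilevski, \emph{Multilevel Block Factorization Preconditioners}, Springer, New York, 2008.

\bibitem{Xu}
J.~Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing 56 (1996), 215--235.

\end{thebibliography}

\end{document}
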